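\documentclass[12pt]{article}

\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}

\newcommand{\ANY}{\mathsf{ANY}}
\newcommand{\PIG}{\mathsf{PIG}}
\newcommand{\CMO}{\mathsf{CMO}}
\newcommand{\prot}{\mathsf{P}}
\newcommand{\Exp}{\mathit{Exp}}
\newcommand{\Ke}{K^{\mathsf{e}}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{A short proof that missed calls can speed up asynchronous gossip}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In gossip, $n$ agents pool their secrets in pairwise calls. An expert holds every secret, and a super expert knows that all agents are experts. Van Ditmarsch, Gattinger and Ramezanian found that everyone can become a super expert sooner if agents are engaged, meaning that super experts are commonly known to stop calling and answering. For the asynchronous protocol that allows any call, $3n-4$ calls then suffice, whereas otherwise $n-2+\binom n2$ are needed. This is a strict gain for all $n\geq5$. The difficulty lies in the lower bound, which van Ditmarsch and Gattinger established later. We give a self-contained proof of the whole result, in which the lower bound comes from a single substitution: one of the first two experts takes over the calls of another agent. For the same protocol and $n\geq6$, we also prove the conjecture that $3n-4$ is optimal with engaged agents.
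\end{abstract}

\section{Introduction}

Each of $n$ agents starts with a secret of her own. Any two agents can call each other, and they then tell each other all the secrets they hold. An agent holding all $n$ secrets is an \emph{expert}, and an agent who knows that everybody is an expert is a \emph{super expert}. We ask how many calls it takes to turn all agents into super experts when there is no clock, so that an agent notices only her own calls.

\paragraph*{Survey of related work}
For $n\geq4$, making everyone an expert takes $2n-4$ calls~\cite{BS,Tij}. Herzig and Maffre~\cite{HM} reach higher-order knowledge by letting agents communicate what they know about each other. The super expert goal, with messages that contain nothing but secrets, comes from~\cite{RRDG} and from the article of van Ditmarsch, Gattinger and Ramezanian~\cite{DGR}. These works also introduce \emph{engaged agents}: a super expert stops calling and answering, and whoever calls her learns something from the \emph{missed call}.

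The main claim of~\cite{DGR} is that engaged agents can make a commonly known protocol terminate sooner. The protocol in question is asynchronous $\ANY$, which allows every call. That article constructs executions with $3n-4$ calls when agents are engaged and with $n-2+\binom n2$ calls when they are not. It confirms by computer that the second number is optimal for $n=3,4$, and leaves its optimality for larger $n$ open. The obstacle is that an agent can sometimes deduce that another agent is an expert without hearing so from him.

Van Ditmarsch and Gattinger~\cite{DG} proved that $n-2+\binom n2$ is optimal, which completes the comparison. They also proved that $2n-3$ calls are optimal for obtaining one super expert. Their route is an analysis of the \emph{lucky} calls in which such deductions are made, and of how often an agent can be lucky.\footnote{This description of the method of~\cite{DG} is from memory. We have not compared the proofs line by line, and our intermediate statements may have counterparts there. For these two bounds we claim only the short derivations.} We know of no other proof, and recent work~\cite{CDF} still relies on theirs.

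\paragraph*{Our contribution}
We prove the comparison, including the exact lower bound, directly from the definitions.

\begin{theorem}\label{thm:main}
Consider asynchronous, commonly known $\ANY$ for $n\geq2$ agents, with the goal that all agents are super experts.
\begin{enumerate}
\item Without engaged agents, the shortest terminating execution has exactly $n-2+\binom n2$ calls.
\item With engaged agents, some terminating execution has at most $3n-4$ calls.
\end{enumerate}
Hence for every $n\geq5$ some terminating execution with engaged agents is shorter than all terminating executions without them.
\end{theorem}

Our proof needs no description of when lucky calls occur, and no bound on how often an agent is lucky. It only uses that an agent who is not one of the first two experts can be replaced, unnoticed, by one who is (Lemma~\ref{lem:standin}).

The other ingredients are not ours. The schedule with $3n-4$ calls is from~\cite{DGR}, as is the idea of counting $n-2$ preliminary calls and then one call per pair. Apt and Wojtczak~\cite{AW17} already redirect and delete an agent's calls, unnoticed by another agent, in their study of common knowledge in gossip. Our substitution is of that kind. It is easy to verify because the substitute is an expert, whose secrets can no longer change.

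\paragraph*{Example}
Take four agents and the call sequences
\[ ab;cd;ac;\pmb{bd};ad \qquad\text{and}\qquad ab;cd;ac;\pmb{cd};ad. \]
In both, the first experts are $a$ and $c$. On the right, $c$ stands in for $b$ in the fourth call. Agent $d$ leaves that call as an expert either way, so $a$ observes no difference. But on the right $b$ ends with only two secrets. Thus on the left, where all agents are experts, $a$ does not know that $b$ is one.

\paragraph*{Outline}
Section~\ref{sec:plain} proves the first part of Theorem~\ref{thm:main}, Section~\ref{sec:engaged} proves the rest, and Section~\ref{sec:conclusion} concludes. The two appendices are not needed for the theorem. Appendix~A shows that $3n-4$ is optimal in its second part when $n\geq6$. Appendix~B treats termination under fair scheduling.

\section{Gossip without engaged agents}\label{sec:plain}

\subsection{Syntax and semantics}

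We use the model of~\cite{DGR}. Let $A$ be a set of $n\geq2$ agents. A \emph{call} $ab$ has a caller $a$ and a callee $b\neq a$. A call \emph{between} $a$ and $b$ is $ab$ or $ba$. Initially each agent holds just her own secret, and a call leaves both participants with the union of their sets of secrets. For a finite call sequence $\sigma$, we write $\sigma\models\Exp_a$ if $a$ is an expert after $\sigma$, and we put $\Exp_A:=\bigwedge_{a\in A}\Exp_a$. An occurrence of a call in $\sigma$ is an \emph{expert call} if its participants are experts after it, whether or not they were before.

\begin{definition}[Knowledge]\label{def:know}
The \emph{view} of $a$ in $\sigma$ is the list of the calls involving $a$, each together with the set of secrets that her partner held just before it. We write $\sigma\sim_a\tau$ if $a$ has the same view in $\sigma$ and $\tau$. Then $\sigma\models K_a\phi$ iff $\tau\models\phi$ for all $\tau\sim_a\sigma$.
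\end{definition}

This is the standard description by views (see~\cite{AW18}) of the asynchronous relation in~\cite{DGR}. There the relation is generated from the empty sequence by two steps: append a call without $a$ to one of two related sequences, or append the same call of $a$ to both if her partner holds the same secrets in both. These steps preserve equality of views. Conversely, two sequences with equal views can be taken apart from the end by reversing them.

Agent $a$ is a \emph{super expert} if $K_a\Exp_A$ holds. A sequence is \emph{successful} if all agents are experts after it, and \emph{super-successful} if all are super experts after it. An execution of a protocol makes permitted calls and terminates as soon as it is super-successful. When the protocol is commonly known, knowledge ranges over permitted sequences only~\cite{DGKP,DGR}. As $\ANY$ permits every sequence, Definition~\ref{def:know} also describes known $\ANY$.

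\begin{observation}\label{obs:basic}
In any call sequence:
\begin{enumerate}
\item[(i)] once $K_a\Exp_b$ holds, it continues to hold;
\item[(ii)] after an expert call, both participants know that both are experts;
\item[(iii)] the first expert call is preceded by at least $n-2$ calls.
\end{enumerate}
\end{observation}
\begin{proof}
(i) If $\tau\sim_a\sigma;\xi$, then a prefix of $\tau$ is $\sim_a$-related to $\sigma$, and experts remain experts. (ii) An agent's view determines what she and her partner hold after each of her calls. (iii) When all secrets have reached one agent, the calls so far form a connected graph on $A$, so there are at least $n-1$ of them.
\end{proof}

\subsection{Results for the protocol ANY}

\begin{lemma}[Stand-in]\label{lem:standin}
Let $uv$ be the first expert call of $\sigma$, let $b\notin\{u,v\}$, and let $a\neq b$. If $\sigma\models K_a\Exp_b$, then $\sigma$ contains an expert call between $a$ and $b$.
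\end{lemma}
\begin{proof}
Suppose there is no such call. Pick $c\in\{u,v\}$ with $c\neq a$. Write $\sigma=\rho;\xi$, where $\rho$ is the longest prefix after which $b$ is not an expert. Since $b\notin\{u,v\}$, this prefix includes the first expert call, so $c$ is an expert after $\rho$. Obtain $\xi'$ from $\xi$ by deleting the calls between $b$ and $c$ and writing $c$ for $b$ in the other calls of $b$.

Run $\xi$ and $\xi'$ side by side after $\rho$. We claim that every agent other than $b$ always holds the same secrets on both sides. A call without $b$ clearly preserves this. A call in $\xi$ between $b$ and some $x$ is an expert call, so it leaves $x$ an expert. Because $c$ is and remains an expert, so does its replacement, or its deletion if $x=c$. This proves the claim.

In each altered call we have $x\neq a$ by assumption, and also $c\neq a$. So $a$ has the same calls in $\xi$ and $\xi'$, none of them with $b$, and by the claim her partners bring the same secrets. Thus $\rho;\xi'\sim_a\sigma$. But $b$ has no calls in $\xi'$, so he is not an expert after $\rho;\xi'$. Hence $\sigma\not\models K_a\Exp_b$.
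\end{proof}

\begin{proposition}[\cite{DG}]\label{prop:plain}
The shortest super-successful sequence for asynchronous $\ANY$ has $n-2+\binom n2$ calls.
\end{proposition}
\begin{proof}
Let $\sigma$ be super-successful, with first expert call $uv$. Every pair of agents other than $\{u,v\}$ has a member $b\notin\{u,v\}$, and the other member knows that $b$ is an expert. By Lemma~\ref{lem:standin}, all $\binom n2$ pairs therefore have an expert call. At least $n-2$ calls precede these, by Observation~\ref{obs:basic}(iii).

To attain the bound, name the agents $a,b_1,\dots,b_{n-1}$ and start with
\begin{equation}\label{eq:star}
ab_1;\dots;ab_{n-2};\quad ab_{n-1};ab_1;\dots;ab_{n-2}.
\end{equation}
The last $n-1$ of these $2n-3$ calls are expert calls, one between $a$ and each other agent. Now add one call for each pair not containing $a$. The result has $n-2+\binom n2$ calls, and it is super-successful by Observation~\ref{obs:basic}(i) and~(ii).
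\end{proof}

\section{Gossip with engaged agents}\label{sec:engaged}

\subsection{Syntax and semantics --- engaged agents}

We write $\Ke_a$ for knowledge in known $\ANY$ with engaged agents, and keep $K_a$ for Definition~\ref{def:know}. In this section, $a$ is a super expert if $\Ke_a\Exp_A$ holds. In terms of views, the semantics of~\cite[Section~4]{DGR} is as follows.

\begin{definition}[Knowledge --- engaged agents]\label{def:engaged}
A sequence is \emph{permitted} if no caller is a super expert just before her call. A call in it is \emph{missed} if the callee is a super expert just before it. For permitted $\sigma$, we have $\sigma\models\Ke_a\phi$ iff $\tau\models\phi$ for all permitted $\tau\sim_a\sigma$ such that the same entries of $a$'s view are missed calls in $\tau$ and in $\sigma$.
\end{definition}

We may always take $\tau=\sigma$, so knowledge is truthful on permitted sequences. In particular, calls are missed only when all agents are experts, and it makes no difference whether we let such calls exchange secrets.

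\begin{lemma}\label{lem:engaged}
Let $\sigma$ be permitted. Then $\sigma\models\Ke_a\Exp_A$ iff $\sigma\models K_a\Exp_A$ or $a$ is involved in a missed call of $\sigma$.
\end{lemma}
\begin{proof}
Let $\tau$ be any unsuccessful sequence. By truthfulness, there is no super expert after a permitted prefix of $\tau$. So, by induction along $\tau$, it is permitted and has no missed calls. Hence $a$ considers $\tau$ possible after $\sigma$ iff $\tau\sim_a\sigma$ and none of her calls in $\sigma$ is missed. She fails to be a super expert exactly when such a $\tau$ exists.
\end{proof}

By the lemma and Observation~\ref{obs:basic}(i), super experts remain super experts. The lemma also resolves the apparent circularity of Definition~\ref{def:engaged}. Its right-hand side refers to $\Ke$ only at proper prefixes of $\sigma$, so it determines the super experts by recursion on length. Under this recursion every unsuccessful sequence is again permitted and free of missed calls, so the result does satisfy the definition.

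\subsection{Results for the protocol ANY with engaged agents}

We use the schedule of~\cite{DGR}, leaving out any call whose caller is already a super expert.

\begin{proposition}[\cite{DGR}]\label{prop:engaged}
Asynchronous $\ANY$ with engaged agents permits a super-successful sequence of at most $3n-4$ calls.
\end{proposition}
\begin{proof}
Let $a$ make the calls in~\eqref{eq:star} until she is a super expert. This takes at most $2n-3$ calls by Lemma~\ref{lem:engaged}, since $K_a\Exp_A$ holds after~\eqref{eq:star}. Then let each other agent in turn call $a$, unless he is a super expert already. These at most $n-1$ calls are permitted and missed. By Lemma~\ref{lem:engaged}, each makes its caller a super expert.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two parts are Propositions~\ref{prop:plain} and~\ref{prop:engaged}. The difference
\[ n-2+\binom n2-(3n-4)=\frac{(n-1)(n-4)}2 \]
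is positive for $n\geq5$.
\end{proof}

\section{Conclusion and further research}\label{sec:conclusion}

In asynchronous $\ANY$ without engaged agents, everyone is a super expert precisely when every pair of agents has had an expert call. With engaged agents, one super expert can inform each of the others by a single missed call. This accounts for the gap between quadratic and linear length. Table~\ref{tab:overview} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{llll}
\toprule
 & calls & sufficient & necessary\\
\midrule
not engaged & $n-2+\binom n2$ & $n\geq2$, Proposition~\ref{prop:plain} & $n\geq2$, Proposition~\ref{prop:plain}\\[0.3em]
engaged & $3n-4$ & $n\geq2$, Proposition~\ref{prop:engaged} & $n\geq6$, Theorem~\ref{thm:optimal}\\
\bottomrule
\end{tabular}
\caption{Making all agents super experts in asynchronous $\ANY$.}\label{tab:overview}
\end{table}

We have not determined the optimum with engaged agents for $n=4,5$. Nor do our lower bounds apply when there is a global clock, since agents then notice the deletion of a call. It would be interesting to find a substitute for Lemma~\ref{lem:standin} in that setting.

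\section*{Appendix A: Optimality with engaged agents}

It is conjectured in~\cite{DGR} that $3n-4$ cannot be improved. We prove this for $n\geq6$.

\begin{lemma}\label{lem:connected}
If $\sigma\models K_a\Exp_A$, then the expert calls of $\sigma$ form a connected graph on~$A$.
\end{lemma}
\begin{proof}
Let $C$ be the component of $a$. Obtain $\tau$ from $\sigma$ by deleting the expert calls between agents outside $C$. An agent in $C$ loses no calls, and an agent outside $C$ loses exactly her calls from her first expert call onwards. So no participant of a surviving call has lost an earlier call. By induction, the participants of each surviving call bring the same secrets to it in $\tau$ as in $\sigma$. Hence $\tau\sim_a\sigma$, and nobody outside $C$ is an expert after $\tau$. Therefore $C=A$.
\end{proof}

With Observation~\ref{obs:basic}(iii), this also recovers the result of~\cite{DG} that one super expert requires $(n-2)+(n-1)=2n-3$ calls.

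\begin{theorem}\label{thm:optimal}
Let $n\geq6$. In asynchronous $\ANY$ with engaged agents, every permitted super-successful sequence has at least $3n-4$ calls.
\end{theorem}
\begin{proof}
Let $\sigma$ be such a sequence, with first expert call $uv$. Let $G$ be the graph on $A$ that joins two agents if they have an expert call that is not missed. Let $T$ be the set of agents who are never the caller in a missed call, and put $k=|T|$. There are at least $n-k$ missed calls, all of them expert calls, and at least $n-2$ calls that are not expert calls. So it suffices to show that $G$ has at least $(n-1)+(k-1)$ edges.

The shortest prefix after which there is a super expert contains no missed call. By Lemmas~\ref{lem:engaged} and~\ref{lem:connected}, $G$ is therefore connected.

Let $a\in T$, and let $\rho$ be the shortest prefix after which $a$ is a super expert. She is neither caller nor callee of a missed call in $\rho$, so $\rho\models K_a\Exp_A$ by Lemma~\ref{lem:engaged}. By Lemma~\ref{lem:standin} applied to $\rho$, she is adjacent in $G$ to every other agent outside $\{u,v\}$. Since $u$ and $v$ are adjacent too, $T$ is a clique.

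A connected graph on $n$ vertices with a clique of size $m\geq1$ has at least $n-1+\binom{m-1}2$ edges, as a spanning tree of the clique extends to one of the graph. If some agent $w$ lies outside $T\cup\{u,v\}$, then $T\cup\{w\}$ is a clique, and we are done because $\binom k2\geq k-1$. Otherwise $k\geq n-2\geq4$, and the clique $T$ suffices because $\binom{k-1}2\geq k-1$.
\end{proof}

\section*{Appendix B: Termination under fair scheduling}

In~\cite{DGR} there are separate termination proofs for $\ANY$, for the protocol $\PIG$, for known $\PIG$, and for $\ANY$ with engaged agents. We give one version of their fairness argument that covers all four. It also covers known $\PIG$ with engaged agents, which is left open there. We do not revisit the negative results of~\cite{DGR} or its extension by skip calls.

Knowledge may now be asynchronous or \emph{synchronous}. In the synchronous case, the view of $a$ also has a blank entry for each call not involving her. The protocol $\PIG$ allows the call $ab$ unless $a$ knows that she and $b$ hold the same secrets. As in~\cite{DGR}, this condition always refers to the plain modality $K_a$.

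For a protocol $\prot$ there are three ways to interpret the knowledge of super experts. The \emph{plain} semantics uses $K_a$. \emph{Known $\prot$} restricts $K_a$ to sequences permitted by $\prot$. \emph{Known $\prot$ with engaged agents} uses Definition~\ref{def:engaged}, where permitted sequences must also obey $\prot$. (Lemma~\ref{lem:engaged} and the remark following it carry over, with $K_a$ restricted to sequences obeying $\prot$.) Write $K^*_a$ for any of these three. On permitted sequences $K_a\Exp_b$ implies $K^*_a\Exp_b$, since alternatives are only removed. Also, $K^*_a\Exp_b$ persists, by the prefix argument of Observation~\ref{obs:basic}(i).

A permitted sequence is \emph{fair} if it is finite and no further call is permitted, or if it is infinite and every call that is permitted infinitely often occurs infinitely often. A protocol is \emph{super-successful} if every fair sequence has a super-successful prefix.

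\begin{theorem}
$\ANY$ and $\PIG$ are super-successful in all three semantics, both synchronously and asynchronously.
\end{theorem}
\begin{proof}
Let $\sigma$ be fair. By monotonicity, the secrets held and the truth values of all $K^*_a\Exp_b$ are constant from some finite prefix $\rho$ onwards. If $\sigma$ is finite, take $\rho=\sigma$. Suppose that $a$ is not a super expert after $\rho$, and hence never is.

For each $b\neq a$, fairness gives a moment, at $\rho$ or later, at which either $ab$ has just been made or $ab$ is not permitted. In the second case the protocol is $\PIG$, and $a$ knows that she and $b$ hold the same secrets. In both cases $a$ holds the secret of $b$. As $b$ was arbitrary, $a$ is an expert from $\rho$ onwards, and her view tells her so. But then in both cases $K_a\Exp_b$ holds at the moment chosen for $b$. So $K^*_a\Exp_b$ holds at that moment, and therefore at $\rho$. Thus $a$ is a super expert after $\rho$, a contradiction.
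\end{proof}

Finally, the protocol $\CMO$ allows a call between two agents only if they have not had one yet. For completeness we recall the argument of~\cite{DGR} that synchronous known $\CMO$ is super-successful. Its fair sequences are the permitted sequences of length $\binom n2$. In each of them every pair has had a call, so all agents are experts. Given the clock, an agent considers only permitted sequences of that same length possible, so she is a super expert.

\end{document}
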